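# Achieving Polynomial-Time Optimal Design for Multinomial Logit Choice Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice experiment shows a respondent at most $K$ out of $N$ alternatives and records which one is picked. Under the multinomial logit (MNL) model with $d$ features, each of the exponentially many choice sets carries a matrix of Fisher information. Known methods for finding a good design over these sets either take exponential time in the worst case or lose a factor exponential in the norm of the parameter. We settle the complexity of this problem. Our algorithm `D-MNL` finds $O(d/\varepsilon)$ choice sets that form a $(1+\varepsilon)$-approximate D-optimal and G-optimal design, using $N^{O(1/\varepsilon)}\,\mathrm{poly}(d)$ operations. This holds for every parameter and every matroid constraint. There is no fully polynomial scheme unless P = NP, and under the Exponential Time Hypothesis (ETH) the exponent $1/\varepsilon$ is optimal up to polylogarithmic factors. As an application, our second algorithm, `B-MNL-A`, solves the linear MNL assortment bandit in polynomial time with $O(\log\log T)$ batches and leading regret $\tilde O(\sqrt{dT})$.

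## 1 Introduction

Choice experiments are a standard way to measure preferences in marketing, transportation, health economics and learning from human feedback. The experimenter selects a set of alternatives, and the response is usually modeled by a multinomial logit with linear utilities (McFadden, 1974). Since responses are expensive, the sets should be as informative as possible. The classical target is a locally D-optimal design, which maximizes the determinant of the Fisher information at a given parameter. In practice, such designs have long been sought by heuristic search (Huber and Zwerina, 1996; Kessels et al., 2006).

Guarantees are hard to obtain because there are about $N^K$ sets, and the information of a set is not additive over its members. Lee and Oh (2026) recently gave two methods. One is nearly optimal but solves a mixed-integer program at every iteration. The other runs in polynomial time, but its guarantee degrades by a factor of up to order $Ke^{B}$, where $B$ bounds the norm of the parameter. This leaves open whether a near-optimal design, or even one within an absolute constant of optimal, can be computed in polynomial time. We answer this question. Two auxiliary steps use a rank-one splitting, as in the *directionally scaled sets* of Midigeshi, Goyal and Sinha (2025).

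### 1.1 Contributions

- We give `D-MNL`, a deterministic polynomial-time approximation scheme for D-optimal and G-optimal MNL design. Neither its guarantee nor its number of operations depends on the parameter. It allows matroid constraints and outcome-dependent costs, and it extends to other standard criteria such as A-optimality and E-optimality.
- We prove that the problem has no fully polynomial scheme unless P = NP. Under ETH, the exponent of `D-MNL` is optimal up to factors polylogarithmic in $1/\varepsilon$, already for a cardinality constraint.
- We give `B-MNL-A` for assortment bandits with fixed features. It runs in polynomial time, uses $O(\log\log T)$ predetermined batches, and has a leading regret term $\tilde O(\sqrt{dT})$ that is free of $K$ and $B$.

### 1.2 Related works

Kiefer and Wolfowitz (1960) proved that D-optimality and G-optimality are equivalent. Matrix-valued versions appear in Mukherjee et al. (2024) and Lee and Oh (2026). For explicitly listed vectors, Madan et al. (2019) showed that the exchange method of Fedorov (1972) is nearly optimal with $O(d/\varepsilon)$ experiments. Our outer loop follows their argument, with an initialization in the style of Kumar and Yıldırım (2005). Thekumparampil et al. (2024) handle exponentially many sets by sampling, but Lee and Oh (2026) observe that their guarantee needs of order $N^K$ samples.

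Midigeshi et al. (2025) study bandits whose arms have $K$ outcomes. They split the matrix-valued information of an arm into $K$ scaled rank-one directions, and then work with one direction at a time. We use this idea in the initialization and the confidence bounds.

The closest precedent for our search is Cevallos, Eisenbrand and Zenklusen (2017). When all weights are equal and all sets have the same size, our subproblem is max-sum diversification, which they approximate by local search. Like them, we sum exchange inequalities along a bijection between two bases. The new difficulty is that our objective is a ratio with arbitrarily unequal weights, on which plain local search fails. Guessing the largest elements is a classical device (Sahni, 1975). Local search guarantees that lose nothing on a linear term appear in Sviridenko et al. (2017).

For assortment bandits, Oh and Iyengar (2021) obtained $\tilde O(\sqrt{dT})$ regret times a non-linearity factor, which Han et al. (2025) removed from the leading term. For general revenues, these algorithms eliminate assortments from an exponentially long list. They allow changing features, which we do not. Dong et al. (2020) studied low switching cost without features, and Chen and Wang (2018) proved an $\Omega(\sqrt{NT})$ lower bound in that setting, where $d=N$. Our application uses gap-weighted designs (Zhu et al., 2022), an induction on gaps (Simchi-Levi and Xu, 2022), and a fixed-design likelihood analysis (Li et al., 2017; Jun et al., 2021).

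## 2 Preliminaries

**Notations:** We write $[N]=\{1,\dots,N\}$, $\preceq$ for the positive semidefinite (p.s.d.) order, $I$ for the identity, and $\|x\|_Q^2=x^\top Qx$. For a vector $w$ and a set $S$, let $w(S)=\sum_{i\in S}w_i$.

**Multinomial Logit Choice Experiments:** Alternative $i\in[N]$ has features $x_i\in\mathbb R^d$ and weight $w_i=\exp(x_i^\top\theta)$. When $S$ is offered, $i\in S$ is chosen with probability $z_i(S)=w_i/w(S)$. Put $\bar x_S=\sum_{i\in S}z_i(S)x_i$, and $\bar g(S)=\sum_{i\in S}z_i(S)g_i$ for $g\in\mathbb R^N$. The Fisher information of $S$ is
$$
H(S)=\sum_{i\in S}z_i(S)(x_i-\bar x_S)(x_i-\bar x_S)^\top=\sum_{\{i,j\}\subseteq S}z_i(S)z_j(S)(x_i-x_j)(x_i-x_j)^\top. \tag{1}
$$
We write $H(S,\theta)$ when the parameter matters. The design problem takes the features and weights as input. Rounding the weights changes every $H(S)$ by a correspondingly small relative error (Lemma D.1).

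**Feasible sets:** The feasible family $\mathcal S$ consists of the bases of a matroid of rank $K$, accessed by independence tests. We allow *blank* elements of weight zero, provided $w(S)>0$ for all $S\in\mathcal S$. This covers the usual settings:

1. To allow all independent sets of size at least $k$, add $K-k$ free blanks and truncate to rank $K$. In particular, this covers the constraint $|S|\le K$.
2. An outside option is an additional element with $x=0$ and $w=1$ that belongs to every base.

We assume $\sum_{S\in\mathcal S}H(S)\succ0$. Otherwise, one restricts to the range of this matrix.

**Optimal Design policies:** A design $\pi$ is a distribution on $\mathcal S$. We allow a cost vector $c\in\mathbb R^N$, with known bounds $0<c_{\min}\le\bar c(S)\le c_{\max}$ on $\mathcal S$, and put $\Gamma=c_{\max}/c_{\min}$. Individual entries of $c$ may be negative. The classical problem has $c\equiv1$. Define
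$$
J(S)=\frac{H(S)}{\bar c(S)},\qquad V(\pi)=\mathbb E_{S\sim\pi}J(S).
$$

**Definition 2.1.** The *G-value* and the *D-efficiency* of $\pi$ are
$$
G(\pi)=\max_{S\in\mathcal S}\operatorname{tr}\big(V(\pi)^{-1}J(S)\big),\qquad \operatorname{eff}(\pi)=\Big(\frac{\det V(\pi)}{\max_{\pi'}\det V(\pi')}\Big)^{1/d}.
$$

Averaging over $S\sim\pi$ shows that $G(\pi)\ge d$. The AM–GM inequality for the eigenvalues of $V(\pi)^{-1}V(\pi')$ gives
$$
\operatorname{eff}(\pi)\ge d/G(\pi). \tag{2}
$$
Hence a design with $G(\pi)\le(1+\varepsilon)d$ is nearly optimal for both criteria.

**Directional scaling:** By (1), $H(S)$ is the sum of the outer products of the $K$ directions $\sqrt{z_i(S)}\,(x_i-\bar x_S)$. A literal use of the construction of Midigeshi et al. (2025) would build one vector design for each of the $K$ positions and mix them. Here, each direction depends on all of $S$, so each of these designs would still range over exponentially many vectors. The mixture would also lose a factor depending on $K$. The next section avoids both obstacles.

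## 3 Optimal Design Algorithm for Choice Experiments: `D-MNL`

> **Algorithm 1: `D-MNL`**
>
> 1. **Input:** integers $h\ge1$ and $n\ge4hd$.
> 2. For $k=1,\dots,d$:
>    - Choose $u_k\ne0$ orthogonal to $v_1,\dots,v_{k-1}$, and set $S_k\gets\mathrm{Lev}(u_ku_k^\top)$.
>    - Set $v_k\gets x_i-\bar x_{S_k}$, where $i\in S_k$ maximizes $z_i(S_k)\big(u_k^\top(x_i-\bar x_{S_k})\big)^2$.
> 3. Repeat $S_1,\dots,S_d$ cyclically to obtain a list $S_1,\dots,S_n$.
> 4. Set $V\gets\sum_{t\le n}J(S_t)$ and $S\gets\mathrm{Lev}(V^{-1})$.
> 5. If $\operatorname{tr}(V^{-1}J(S))\le(1+1/h)d/n$, return the list.
> 6. Replace an $S_t$ that minimizes $\operatorname{tr}(V^{-1}J(S_t))$ by $S$, and go to Step 4.

This section describes the algorithm, comments on it, and states its guarantee. Full proofs are in Appendix A.

### 3.1 Exchanging Choice Sets

For a p.s.d. matrix $Q$, call $\operatorname{tr}(QJ(S))$ the *leverage* of $S$. The subroutine $\mathrm{Lev}(Q)$, defined below, returns a set of nearly maximal leverage. *Steps 2–3* use it to collect $d$ linearly independent directions, one per set. *Steps 4–6* then exchange the least useful set of the list for a more useful one, until no set has large leverage.

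### 3.2 Exchanging Directions

Let $f(S)=\operatorname{tr}(QH(S))$. For a set $A$ of $h$ elements, called an *anchor*, define
$$
\mathcal S_A=\Big\{S\in\mathcal S:\ A\subseteq S,\ \ w_i\le\min_{a\in A}w_a\text{ for all }i\in S\setminus A\Big\}.
$$

> **Algorithm 2: Directional Exchange**
>
> 1. **Input:** $Q\succeq0$, $g\in\mathbb R^N$ and $h$. If $K\le h$, maximize $f+\bar g$ by enumeration and stop.
> 2. For each anchor $A$ with $\mathcal S_A\ne\emptyset$:
>    - Start from a maximizer $S$ of $\bar g$ on $\mathcal S_A$.
>    - Repeat $28K^2$ times: among $S$ and all sets $S-i+j\in\mathcal S_A$, move to a maximizer of $\frac h{h+6}f+\bar g$.
> 3. Return the visited set with the largest value of $f+\bar g$.

The subroutine $\mathrm{Lev}(Q)$ first runs Algorithm 2 with $g=0$. Let $\lambda_0$ be the leverage of the result. It then runs Algorithm 2 with $g=-\lambda_0(1+1/h)^kc$ for every $k\ge1$ such that $(1+1/h)^k\le\Gamma$. It returns the output of largest leverage. For unit costs, only the first call is made.

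**Remark 3.1.** Local search fails without the anchor. Take $K=2$, two very heavy alternatives with nearly equal features, and two light alternatives with distant features. The heavy pair is a local maximum of $f$, and it is arbitrarily worse than the light pair.

**Remark 3.2.** The exponential loss of the lifted surrogate of Lee and Oh (2026) does occur. Take $d=1$, $\theta=B\ge2$, $x_1=1$, $x_2=1/B$ and an outside option. The lifted criterion maximizes the variance of the chosen feature, pooled over the design. Its maximum $1/4$ is attained only by mixing $\emptyset$ and $\{1\}$, whose information is at most $e^{-B}$. The set $\{2\}$ has information at least $1/(6B^2)$. Thus the lifted optimum has $G\ge e^B/(6B^2)$.

**Theorem 3.1 (Guarantee of `D-MNL`).** *The uniform distribution $\pi$ on the list returned by Algorithm 1 satisfies*
$$
G(\pi)\le(1+115/h)\,d.
$$
*The algorithm makes $N^h\,\mathrm{poly}(N,n,\log2\Gamma)$ arithmetic operations and independence tests. On rational input, all numbers have polynomial bit length.*

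Taking $h=\lceil115/\varepsilon\rceil$ and $n=4hd$ gives $O(d/\varepsilon)$ sets with $G(\pi)\le(1+\varepsilon)d$ and $\operatorname{eff}(\pi)\ge1/(1+\varepsilon)$. Taking $h=1$ gives a constant factor with only $N$ anchors.

**Proof Sketch:** Freeze the directions at the current set $S$ by putting $\tilde x_i=\sqrt{w_i}(x_i-\bar x_S)$ for *all* $i\in[N]$. Every other set $S'$ satisfies
$$
w(S')f(S')=\sum_{i\in S'}\|\tilde x_i\|_Q^2-\frac1{w(S')}\Big\|\sum_{i\in S'}\sqrt{w_i}\,\tilde x_i\Big\|_Q^2 .
$$
The first term is additive over directions, and it is an upper bound for every $S'$. For a single exchange, the second term involves only the two exchanged directions, and the anchor makes it an $O(1/h)$ fraction of their contribution. So if no single direction can be improved, no set is much better than $S$. The determinant serves as a potential for the outer loop.

The same subroutine handles other criteria, such as $1/\operatorname{tr}(V^{-1})$ and $\lambda_{\min}(V)$.

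**Theorem 3.2 (General criteria).** *Let $\Phi\ge0$ be concave, $\preceq$-monotone and positively homogeneous on p.s.d. matrices. Suppose its values and supergradients are available at positive definite matrices. Then a design with $\Phi(V(\pi))\ge(1-\varepsilon)\max_{\pi'}\Phi(V(\pi'))$ can be found with $N^{O(1/\varepsilon)}\mathrm{poly}(d,\log2\Gamma)$ real operations, eigendecompositions and oracle calls.*

## 4 Batched Assortment Algorithm: `B-MNL-A`

Suppose now that the parameter $\theta^\star$ is unknown, with $\|\theta^\star\|_2\le B$ and $\|x_i\|_2\le1$. Alternative $i$ has a known revenue $r_i\in[0,1]$, and $R(S,\theta)$ denotes $\bar r(S)$ under $\theta$. In each of $T\ge4$ rounds, the learner offers a feasible set $S_t$ and observes the choice. The regret is $\sum_t\Delta(S_t)$, where $\Delta(S)=\max_{S'}R(S',\theta^\star)-R(S,\theta^\star)$.

For a failure probability $\delta\in(0,1)$, set
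$$
M=\lceil\log_2\log_2T\rceil,\quad L=\log\frac{(N^2+1)(M+1)}\delta,\quad \eta=\min\Big\{1,\sqrt{dL/T}\Big\},\quad \eta_\beta=\eta^{1-2^{-\beta}},
$$
$$
\rho=4\sqrt{2d+L},\qquad m_0=\lceil2^{12}Ke^{2B}\rho^4\rceil,\qquad m_1=20000L/\eta .
$$

> **Algorithm 3: `B-MNL-A`**
>
> Every call to `D-MNL` uses $h=1$ and $n=4d$. Play stops after $T$ rounds.
>
> 1. Run `D-MNL` at $\theta=0$ with unit costs. The *base list* consists of $m_0$ copies of each returned set.
> 2. In batch $0$, play the base list and compute the maximum likelihood estimate (MLE) $\hat\theta_0$.
> 3. For $\beta=1,\dots,M$, play a batch of length $\tau_\beta=4d(m_0+\lceil m_1/\eta_{\beta-1}\rceil)$:
>    - Run `D-MNL` at $\hat\theta_{\beta-1}$ with the cost $\bar c_{\beta-1}$ of (3), obtaining $S_1,\dots,S_{4d}$.
>    - Play the base list, and play each $S_t$ exactly $\lceil m_1/\bar c_{\beta-1}(S_t)\rceil$ times. Fill the batch with $\hat S_{\beta-1}$.
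>    - Compute the MLE $\hat\theta_\beta$ from this batch alone.
> 4. Play $\hat S_M$ in the remaining rounds.

Here $\hat S_\beta$ maximizes $R(\cdot,\hat\theta_\beta)$, and
$$
\bar c_\beta(S)=\eta_\beta+R(\hat S_\beta,\hat\theta_\beta)-R(S,\hat\theta_\beta)\in[\eta_\beta,2]. \tag{3}
$$
This is the mean cost for the vector $c_i=\eta_\beta+R(\hat S_\beta,\hat\theta_\beta)-r_i$. If an MLE does not exist, the algorithm uses $0$ in its place.

**Remark 4.1.** No list of surviving assortments is stored. *Step 3* charges each set its estimated gap, and the design maximizes information per unit of regret. This relies on Algorithm 2 losing nothing on the term $\bar g$.

**Theorem 4.1 (Regret of `B-MNL-A`).** *With probability at least $1-\delta$, the regret of Algorithm 3 is*
$$
O\Big(\big(\sqrt{dTL}+Ke^{2B}d(d+L)^2\big)\log\log T\Big).
$$
*The algorithm uses at most $M+2$ batches and changes the offered set $O(d\log\log T)$ times. Apart from $M+1$ likelihood maximizations, planning the batches takes $\mathrm{poly}(N,d,\log T)$ real operations.*

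**Proof Sketch:** The second formula in (1) has at most $N^2$ distinct directions over all sets. Confidence bounds for these directions control the revenue error of every set in terms of its leverage. Theorem 3.1 then shows inductively that $\bar c_\beta$ is within a factor $2$ of $\eta_\beta+\Delta$. Each batch therefore incurs regret $O(dm_0+dm_1)$. Appendix B has the details.

## 5 Lower Bound on the Running Time

Hardness of maximizing leverage for an arbitrary $Q$ would not by itself make the design problem hard, because optimality involves only the matrix $Q=V(\pi)^{-1}$. We therefore prove hardness of the design problem directly. An algorithm must output its design as an explicit list with rational probabilities.

**Theorem 5.1 (Hardness).** *Consider unit costs and sets of at most $K$ alternatives, with or without an outside option. Let $\ell$ be the input length, and let the task be to find $\pi$ with $\operatorname{eff}(\pi)\ge1/(1+\varepsilon)$ for a given $\varepsilon\le1/2$.*

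1. *Unless P = NP, this cannot be done in time $\mathrm{poly}(\ell,1/\varepsilon)$.*
2. *Under ETH, there is a constant $\zeta$ such that it cannot be done in time $\psi(\varepsilon)\,\ell^{O(\varepsilon^{-1}/\log^\zeta(1/\varepsilon))}$ for any computable $\psi$.*

*By (2), the same statements hold for finding $\pi$ with $G(\pi)\le(1+\varepsilon)d$.*

**Proof Sketch:** We encode a constraint satisfaction problem by vectors that cancel exactly when they come from a satisfying assignment. Such a selection has the largest possible variance. We then take rotated copies of these vectors, which makes the optimal information matrix nearly isotropic on their span. The copies receive widely separated utilities, so that a set gains almost nothing by mixing them. The optimal determinant then reveals the largest variance. Appendix C has the details.

## 6 Conclusions and Future Work

Locally optimal design for the MNL model has a polynomial-time approximation scheme whose guarantee does not depend on the parameter. Under ETH, its exponent is essentially the best possible. The scheme also makes design-based assortment learning with few batches computationally efficient. We have not optimized the constants or tested the algorithms empirically. Two natural next cases are designs for full ranking feedback, and factorial experiments in which the number of alternatives is itself exponential.

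## References

- M. Bafna, Karthik C. S. and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.
- R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
- A. Cevallos, F. Eisenbrand and R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.
- X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Oper. Res. Lett.*, 2018.
- K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. *ICML*, 2020.
- V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- Y. Han, J. Blanchet and Z. Zhou. Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. *NeurIPS*, 2025.
- J. Huber and K. Zwerina. The importance of utility balance in efficient choice designs. *J. Marketing Res.*, 1996.
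- K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
- R. Kessels, P. Goos and M. Vandebroek. A comparison of criteria to design efficient choice experiments. *J. Marketing Res.*, 2006.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.*, 2005.
- J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. *ICML*, 2026. arXiv:2605.25592.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.
- V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.
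- S. P. Midigeshi, T. Goyal and G. Sinha. Achieving limited adaptivity for multinomial logistic bandits. arXiv:2508.03072, 2025.
- S. Mukherjee et al. Optimal design for human preference elicitation. *NeurIPS*, 2024.
- M. Oh and G. Iyengar. Multinomial logit contextual bandits: provable optimality and practicality. *AAAI*, 2021.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *J. ACM*, 1975.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.
- M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- K. K. Thekumparampil et al. Comparing few to rank many: active human preference learning using randomized Frank–Wolfe. arXiv preprint, 2024.
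- Y. Zhu, D. J. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. *ICML*, 2022.

## Appendix A. Optimal Design Algorithm for Choice Experiments: `D-MNL`

### A.1 Notations

1. $\phi=\frac h{h+6}f$ and $F=\phi+\bar g$.
2. $\alpha_0=\frac h{h+28}$ and $\alpha=\frac{\alpha_0}{1+1/h}\ge\frac1{58}$.
3. $\mathrm{OPT}=\max_\pi\det V(\pi)>0$.

**Proof of Theorem 3.1.** In Step 3, each of $S_1,\dots,S_d$ is used at least $n/(2d)$ times. By Lemma A.4, the initial list has $\det V\ge(\alpha n/(2Kd))^d\,\mathrm{OPT}$. Every list has $\det V\le n^d\,\mathrm{OPT}$.

Put $u=d/n\le1/(4h)$. The numbers $\operatorname{tr}(V^{-1}J(S_t))$ sum to $d$, so the smallest is at most $u$. By Lemma D.2, each execution of Step 6 multiplies $\det V$ by at least
$$
(1-u)\big(1+(1+1/h)u\big)\ge1+\frac u{2h}.
$$
Hence Step 6 is executed $O(nh\log(2Kd))$ times. At termination $V=nV(\pi)$, so Step 5 and Lemma A.3 give
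$$
G(\pi)\le\frac{(1+1/h)d}\alpha=(1+28/h)(1+1/h)^2d\le(1+115/h)d .
$$

Each call to $\mathrm{Lev}$ runs Algorithm 2 at most $1+O(h\log\Gamma)$ times. Algorithm 2 considers at most $N^h$ anchors. A nonempty $\mathcal S_A$ is the family of bases of a matroid, obtained by restriction and contraction, with $A$ added to every base. So Lemma D.3 finds the starting set, after which $O(NK^3)$ sets are evaluated.

Each $J(S)$ and each $v_k$ is computed from a single set. Each $u_k$ solves a linear system in the $v_j$, and $V$ is a sum of $n$ matrices $J(S_t)$. All other numbers are obtained from these and the input by a polynomial-size formula or a matrix inversion. Bit lengths are therefore polynomial. ∎

**Proof of Theorem 3.2.** Compute a design $\pi_0$ by Theorem 3.1 with $h=1$, and change coordinates so that $V(\pi_0)=I$. Then $\operatorname{tr}J(S)\le R_0:=116d$ for all $S$. The convex set
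$$
\mathcal K=\{X\succeq0:\ X\preceq V(\pi)\text{ for some }\pi\}
$$
contains a Frobenius ball of radius $1/2$, and its members have trace at most $R_0$. Now fix $h\ge2$.

We first give a test for a matrix $X\succ0$ with $\operatorname{tr}X\le R_0$. Start from $Q_0=0$. At step $t$, let $S_t=\mathrm{Lev}(Q_t)$ and $E_t=\alpha X-J(S_t)$.

- If $\operatorname{tr}(Q_tE_t)>0$, then Lemma A.3 gives $\operatorname{tr}(Q_tX)>\max_S\operatorname{tr}(Q_tJ(S))$. So $Q_t$ separates $X$ from $\mathcal K$, and we stop.
- Otherwise, let $Q_{t+1}$ be the positive part of $Q_t+E_t$. Then $Q_{t+1}\succeq Q_t+E_t$ and $\|Q_{t+1}\|_F^2\le\|Q_t\|_F^2+4R_0^2$.

Suppose $m=4R_0^2h^2$ steps pass without a stop. Then $\frac1m\sum_{t<m}E_t\preceq Q_m/m\preceq I/h$. Mixing the uniform distribution on the $S_t$ with $\pi_0$, in the ratio $1:1/h$, gives a design with $V(\pi)\succeq\alpha X/(1+1/h)$.

Run the ellipsoid method from the Frobenius ball of radius $R_0$. If the center $X$ is not positive definite, has trace above $R_0$, or is separated by the test, make a cut that keeps $\mathcal K$. Otherwise, record the design and cut with a supergradient of $\Phi$. (If it is zero, then $X$ maximizes $\Phi$ and we stop.) Such a cut removes only points whose value is at most $\Phi(X)$.

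Let $X^\star$ maximize $\Phi$ on $\mathcal K$. The set $(1-1/h)X^\star+\mathcal K/h\subseteq\mathcal K$ contains a ball of radius $1/(2h)$, and $\Phi\ge(1-1/h)\Phi(X^\star)$ on it. By comparing volumes, some point of this set is removed within $O(d^4\log(dh))$ steps, necessarily by a supergradient cut. The best recorded design thus has value at least $\alpha\frac{1-1/h}{1+1/h}\Phi(X^\star)$. Take $h$ to be a large multiple of $1/\varepsilon$. ∎

### A.2 Supporting Lemmas

**Lemma A.1 (Exchange inequality).** *Let $S,O\in\mathcal S_A$. Let $\omega\ge0$ be the largest value of $F(S')-F(S)$, where $S'$ is $S$ or a set $S-i+j\in\mathcal S_A$. Then*
$$
\frac h{h+27}f(O)+\bar g(O)-f(S)-\bar g(S)\le\frac{K^2}h\,\omega .
$$

*Proof.* Let $\|\cdot\|$ be the seminorm of the matrix $\frac h{h+6}Q$. For all $i\in[N]$, define
$$
\tilde x_i=\sqrt{w_i}\,(x_i-\bar x_S),\qquad q_i=\|\tilde x_i\|^2,\qquad s_i=q_i+w_i\big(g_i-F(S)\big).
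$$
A variance equals the second moment about any point minus the squared distance from the mean to that point. Therefore, for every feasible $S'$,
$$
w(S')\phi(S')=q(S')-\frac1{w(S')}\Big\|\sum_{i\in S'}\sqrt{w_i}\,\tilde x_i\Big\|^2. \tag{4}
$$
The sum in (4) vanishes for $S'=S$. Hence $q(S)=w(S)\phi(S)$ and $s(S)=0$. Also, (4) gives $q(O)\ge w(O)\phi(O)$.

Consider $S'=S-i+j\in\mathcal S_A$, with $i\in S\setminus A$ and $j\notin S$. By (4),
$$
w(S')\big(F(S')-F(S)\big)=s_j-s_i-\frac{\|\sqrt{w_j}\,\tilde x_j-\sqrt{w_i}\,\tilde x_i\|^2}{w(S')}.
$$
Using $\|a-b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we obtain
$$
s_j-s_i\le w(S')\,\omega+\frac{\frac32w_jq_j+3w_iq_i}{w(S')} .
$$
Every element of $S\cup S'$ outside $A$ has weight at most $w(A)/h$, and $w(A)\le w(O)$. It follows that
$$
w(S')\le\frac Khw(O),\qquad w(S')\ge(h+1)w_j,\qquad w(S')\ge w(S)-w_i\ge\frac{w(S)}2,\qquad w_i\le\frac{w(O)}h .
$$
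Since $2(h+1)\ge h+3$, these bounds give
$$
s_j-s_i\le\frac Khw(O)\,\omega+\frac3{h+3}\,q_j+\frac6h\,\frac{w(O)}{w(S)}\,q_i. \tag{5}
$$

By Lemma D.4, there is a bijection $i\mapsto j$ from $S\setminus O$ to $O\setminus S$ such that each $S-i+j$ is a base. These bases lie in $\mathcal S_A$, because $A\subseteq S\cap O$ and $O\in\mathcal S_A$. Sum (5) over these at most $K$ pairs. Using $s(S)=0$ and $q\ge0$,
$$
s(O)\le\frac{K^2}hw(O)\,\omega+\frac3{h+3}\,q(O)+\frac6h\,w(O)\phi(S).
$$
Substitute $s(O)=q(O)+w(O)(\bar g(O)-\phi(S)-\bar g(S))$, use $q(O)\ge w(O)\phi(O)$, and divide by $w(O)$:
$$
\frac h{h+3}\phi(O)+\bar g(O)-\frac{h+6}h\phi(S)-\bar g(S)\le\frac{K^2}h\,\omega .
$$
The claim follows from $\frac{h+6}h\phi=f$ and $\frac{h^2}{(h+3)(h+6)}\ge\frac h{h+27}$. ∎

**Lemma A.2.** *The output $S$ of Algorithm 2 satisfies $f(S)+\bar g(S)\ge\alpha_0f(O)+\bar g(O)$ for every $O\in\mathcal S$.*

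*Proof.* The case $K\le h$ is clear. Otherwise, let $A$ consist of $h$ heaviest elements of $O$, so that $O\in\mathcal S_A$. Suppose that every set visited for this anchor violates the claim. Since $\frac h{h+27}-\alpha_0=\frac{\alpha_0}{h+27}$, Lemma A.1 shows that every move increases $F$ by at least
$$
\frac h{h+27}\cdot\frac{\alpha_0f(O)}{K^2}\ge\frac{\alpha_0f(O)}{28K^2}.
$$
The starting set has $F\ge\bar g(O)$. So the last set has $f+\bar g\ge F\ge\bar g(O)+\alpha_0f(O)$, a contradiction. ∎

**Lemma A.3.** *The leverage of $\mathrm{Lev}(Q)$ is at least $\alpha\lambda^\star$, where $\lambda^\star=\max_Sf(S)/\bar c(S)$.*

*Proof.* Let $O$ attain $\lambda^\star$. Lemma A.2 with $g=0$ gives $\alpha_0\lambda^\star\le\Gamma\lambda_0$. If $\lambda_0\ge\alpha\lambda^\star$, we are done. Otherwise, one of the values $\lambda=\lambda_0(1+1/h)^k$ that are tried lies in $[\alpha\lambda^\star,\alpha_0\lambda^\star]$. By Lemma A.2, the corresponding output satisfies
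$$
f(S)-\lambda\bar c(S)\ge\alpha_0f(O)-\lambda\bar c(O)\ge0 .
$$
Its leverage is therefore at least $\lambda$. ∎

**Lemma A.4.** *The sets of Step 2 of Algorithm 1 satisfy $\det\sum_{k\le d}J(S_k)\ge(\alpha/K)^d\,\mathrm{OPT}$.*

*Proof.* Let $i$ be the element chosen at step $k$. Put $\sigma_k=z_i(S_k)/\bar c(S_k)$ and $\mu_k=\sigma_k(u_k^\top v_k)^2$. By (1), $J(S_k)\succeq\sigma_kv_kv_k^\top$. Since $i$ gives the largest of $K$ terms, Lemma A.3 yields
$$
\mu_k\ge\frac\alpha K\max_Su_k^\top J(S)u_k>0 .
$$
Let $U$ and $W$ have columns $u_k$ and $v_k$. The matrix $U^\top W$ is triangular, with nonzero diagonal entries $u_k^\top v_k$. Hence
$$
\det\sum_kJ(S_k)\ge(\det W)^2\prod_k\sigma_k=\frac{\prod_k\mu_k}{(\det U)^2}.
$$
For every $\pi$, Hadamard's inequality gives $(\det U)^2\det V(\pi)\le\prod_ku_k^\top V(\pi)u_k\le(K/\alpha)^d\prod_k\mu_k$. Combining the two bounds proves the claim. ∎

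## Appendix B. Batched Assortment Algorithm: `B-MNL-A`

### B.1 Notations

1. $\mathcal P$ is the set of differences $x_i-x_j$, where $i$ and $j$ are non-blank elements of a common feasible set.
2. $\|v\|_{\mathcal P}=\max_{y\in\mathcal P}|y^\top v|$. By Lemma D.1, $H(S,\theta+v)$ lies between $e^{-\|v\|_{\mathcal P}}H(S,\theta)$ and $e^{\|v\|_{\mathcal P}}H(S,\theta)$.
3. $H_\beta$ is the sum of $H(S_t,\theta^\star)$ over the rounds of batch $\beta$.

**Proof of Theorem 4.1.** If $T<dL$, the regret is at most $T\le\sqrt{dTL}$. So assume $\eta=\sqrt{dL/T}$. We analyze the run in which batches $0,\dots,M$ are all completed, since stopping earlier only lowers the regret. With probability at least $1-\delta$, the conclusions of Lemma B.2 hold in all these batches. On this event we prove by induction that
$$
\tfrac12\bar c_\beta(S)\le\eta_\beta+\Delta(S)\le2\bar c_\beta(S)\qquad\text{for all }S. \tag{6}
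$$
For $\beta=0$, both $\bar c_0(S)$ and $\eta_0+\Delta(S)$ lie in $[1,2]$.

Assume (6) for $\beta-1$, and let $V$ be the final matrix in the call to `D-MNL` for batch $\beta$. Theorem 3.1 with $h=1$ and $n=4d$ gives
$$
\operatorname{tr}\big(V^{-1}H(S,\hat\theta_{\beta-1})\big)\le29\,\bar c_{\beta-1}(S).
$$
Since $\|\hat\theta_{\beta-1}-\theta^\star\|_{\mathcal P}\le1/8$, we have $H_\beta\succeq e^{-1/8}m_1V$, and therefore
$$
\operatorname{tr}\big(H_\beta^{-1}H(S,\theta^\star)\big)\le\frac{29e^{1/4}\,\bar c_{\beta-1}(S)}{m_1}\le\frac{75\,(\eta_{\beta-1}+\Delta(S))}{m_1}.
$$
Note that $\eta\,\eta_{\beta-1}=\eta_\beta^2$ and $\eta\le\eta_\beta$. By Lemma B.2,
$$
|R(S,\hat\theta_\beta)-R(S,\theta^\star)|\le\tfrac18\sqrt{\eta\,(\eta_{\beta-1}+\Delta(S))}\le\tfrac18\big(\eta_\beta+\Delta(S)\big).
$$
It follows that the maxima of $R(\cdot,\hat\theta_\beta)$ and $R(\cdot,\theta^\star)$ differ by at most $\eta_\beta/8$. Thus $|\bar c_\beta(S)-\eta_\beta-\Delta(S)|\le\frac14(\eta_\beta+\Delta(S))$, which implies (6) for $\beta$.

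By (6), $\Delta(\hat S_\beta)\le\eta_\beta$. In each batch, the base list contributes regret at most $4dm_0$. For $\beta\ge1$, the designed sets contribute at most $4d(2m_1+1)$, and the filling rounds at most $\tau_\beta\eta_{\beta-1}\le4d(m_0+m_1+1)$. Since $\eta^{-1}\le\sqrt T$ and $2^M\ge\log_2T$, we have $\eta_M\le\sqrt2\,\eta$. So Step 4 contributes at most $\sqrt{2dTL}$. The regret bound follows from $dm_1=O(\sqrt{dTL})$.

Each batch offers at most $8d+1$ sets, each in consecutive rounds. The operation count follows from Theorem 3.1 with $\Gamma\le2\sqrt T$, and from Lemma D.3. ∎

### B.2 Supporting Lemmas

**Lemma B.1.** *For every batch $\beta\le M$ and every $y\in\mathcal P$, we have $\|y\|_{H_\beta^{-1}}\le\xi:=1/(8\rho^2)$.*

*Proof.* Let $V_0$ be the final matrix of Step 1. Since $\|\theta^\star\|_{\mathcal P}\le2B$, we have $H_\beta\succeq e^{-2B}m_0V_0$. Let $y=x_i-x_j$ with $i,j\in S$. At $\theta=0$, each non-blank element of $S$ has probability at least $1/K$, so the first formula in (1) gives $yy^\top\preceq2K\,H(S,0)$. By Theorem 3.1, $\|y\|^2_{H_\beta^{-1}}\le58Ke^{2B}/m_0\le\xi^2$. ∎

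**Lemma B.2.** *Given the past, the following holds in batch $\beta$ with probability at least $1-(N^2+1)e^{-L}$. The MLE exists, $\|\hat\theta_\beta-\theta^\star\|_{\mathcal P}\le1/8$, and for every $S\in\mathcal S$,*
$$
|R(S,\hat\theta_\beta)-R(S,\theta^\star)|\le2\sqrt{L\operatorname{tr}\big(H_\beta^{-1}H(S,\theta^\star)\big)}.
$$

*Proof.* Given the past, the offered sets are fixed and the choices $i_t$ are independent. The score $Z=\sum_t(x_{i_t}-\bar x_{S_t})$ at $\theta^\star$ has mean zero and covariance $H_\beta$. Each summand is a convex combination of members of $\mathcal P$, so its $H_\beta^{-1}$-norm is at most $\xi$. By Lemma D.5, for a unit vector $u$ and $0<s\le2d+L$,
$$
\mathbb P\big(u^\top H_\beta^{-1/2}Z>2\sqrt s\big)\le e^{-s}.
$$
Apply this with $s=2d+L$ on a $\frac12$-net of the sphere of size at most $5^d$. Apply it also with $s=L$ in the directions $H_\beta^{-1/2}y$ for $y\in\mathcal P$. Since $\mathcal P$ is symmetric, with the stated probability
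$$
\|Z\|_{H_\beta^{-1}}\le\rho,\qquad |y^\top H_\beta^{-1}Z|\le2\sqrt L\,\|y\|_{H_\beta^{-1}}\quad\text{for all }y\in\mathcal P .
$$

If $\|v\|_{H_\beta}\le4\rho$, then $\|v\|_{\mathcal P}\le\tau:=1/(2\rho)\le1/8$. On this ball, the Hessian of the negative log-likelihood at $\theta^\star+v$ lies between $e^{-\tau}H_\beta$ and $e^\tau H_\beta$. On its boundary, the negative log-likelihood exceeds its value at $\theta^\star$ by at least $-4\rho^2+8e^{-\tau}\rho^2>0$. By strict convexity, the MLE exists, is unique, and $v=\hat\theta_\beta-\theta^\star$ lies in the ball.

The first-order condition reads $\bar Hv=Z$, where $\bar H$ is the average Hessian along the segment. We have $\|H_\beta^{1/2}\bar H^{-1}H_\beta^{1/2}-I\|_2\le e^\tau-1\le1/\rho$. Hence, for all $y\in\mathcal P$,
$$
|y^\top v|\le(2\sqrt L+1)\|y\|_{H_\beta^{-1}}\le3\sqrt L\,\|y\|_{H_\beta^{-1}} .
$$
Summing over the directions in the second formula of (1) gives
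$$
v^\top H(S,\theta^\star)v\le9L\operatorname{tr}\big(H_\beta^{-1}H(S,\theta^\star)\big).
$$
Finally, the derivative of $R(S,\theta^\star+sv)$ in $s$ is the covariance of $r_i$ and $x_i^\top v$ under the choice distribution. For $s\in[0,1]$, it is at most $\frac12e^{1/16}\sqrt{v^\top H(S,\theta^\star)v}$ in absolute value. Since $\frac32e^{1/16}<2$, the claim follows. ∎

## Appendix C. Lower Bound on the Running Time

### C.1 Notations

1. A *2-CSP* has $K\ge2$ constraints, each on two distinct variables, over an alphabet of size $m$. We may assume that every constraint has a satisfying pair. We must distinguish satisfiable instances from *$\nu$-far* ones, in which every assignment violates at least $\nu$ constraints, for a given $1\le\nu\le K$.
2. $D_0$ is twice the degree bound in Lemma D.6, $P=2D_0+2$, and $\gamma=\nu/(2D_0PK^2)\le1/2$.
3. For a nonempty finite family $S$ of vectors, $\operatorname{Cov}(S)$ is the covariance of the uniform distribution on $S$, and $\operatorname{Var}(S)=\operatorname{tr}\operatorname{Cov}(S)$.

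**Proof of Theorem 5.1.** Take the vectors $\varphi_i$ and the number $v^\star$ of Lemma C.1. Pad the vectors with zeros so that their dimension is $D=2^p\ge2$, and put $d=D+1$.

For $a,b\in\mathbb F_2^p$, consider the signed permutation matrix $e_y\mapsto(-1)^{b\cdot y}e_{y+a}$. List these matrices as $U_1,\dots,U_{D^2}$. Averaging over $b$ removes off-diagonal entries, and averaging over $a$ equalizes the diagonal. So for every matrix $X$,
$$
\frac1{D^2}\sum_lU_lXU_l^\top=\frac{\operatorname{tr}X}D\,I. \tag{7}
$$

*The instance.* Let $\theta=(\ln2)e_d$, and let $\Lambda\ge2$ be an integer chosen below. For each $l$, *copy $l$* consists of the alternatives with features $(U_l\varphi_i,\,l\Lambda)$ and weight $2^{l\Lambda}$. There is also a *probe* with features $e_d$ and weight $2$, and the outside option. In the model without an outside option, we include the zero vector as an ordinary alternative.

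A set that meets no copy has information $0$ or $\frac29e_de_d^\top$. The latter is attained by comparing the probe with the zero vector. Now let $S$ meet some copy, let $l$ be the highest one, and let $S'$ be the family of vectors $\varphi_i$ that $S$ uses in copy $l$. The choice falls outside copy $l$ with probability at most $(K+1)2^{1-\Lambda}$, and all features have norm at most $\sqrt P+D^2\Lambda$. Comparing first and second moments gives
$$
\big\|H(S)-\big(U_l\operatorname{Cov}(S')U_l^\top\oplus0\big)\big\|_2\le6(K+1)2^{1-\Lambda}(\sqrt P+D^2\Lambda)^2\le\frac\gamma{36d} \tag{8}
$$
for a suitable $\Lambda=O(\log(KD))$. The input length is $(Km)^{O(1)}$. Define
$$
V_1=\tfrac1d\operatorname{diag}\big(v^\star I_D,\tfrac29\big),\qquad V_2=\tfrac1d\operatorname{diag}\big((1-\gamma)v^\star I_D,\tfrac29\big).
$$
Both matrices are at least $\frac2{9d}I$. So the error matrix in (8) lies between $\pm\frac\gamma8V_k$ for $k=1,2$.

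*Satisfiable case.* Offer the probe comparison with probability $1/d$. Otherwise, offer a set of variance $v^\star$ in a uniformly random copy. By (7) and (8), this design has $V(\pi)\succeq(1-\gamma/8)V_1$. Hence, if $\varepsilon\le\gamma/8$, every design of efficiency at least $1/(1+\varepsilon)$ satisfies
$$
(\det V(\pi))^{1/d}\ge(1-\gamma/4)(\det V_1)^{1/d}.
$$

*Far case.* By Lemma C.1 and (8), $\operatorname{tr}(V_2^{-1}H(S))\le(1+\gamma/8)d$ for every feasible $S$. By AM–GM, every design satisfies
$$
(\det V(\pi))^{1/d}\le(1+\gamma/8)(1-\gamma)^{D/d}(\det V_1)^{1/d}\le(1-3\gamma/8)(\det V_1)^{1/d},
$$
where we used $(1-\gamma)^{D/d}\le1-\gamma/2$.

The determinant of the returned design therefore distinguishes the two cases whenever $\varepsilon\le\gamma/8$. For part 1, start from 3-coloring with $\nu=1$, so that $\varepsilon=\Theta(1/K^2)$ suffices. For part 2, start from Lemma D.7 with $\nu=K/2$ and $K=O(k)$, so that $\varepsilon=\Theta(1/k)$ suffices. With $\zeta=\zeta_0+1$, the assumed algorithm would decide the 2-CSP in time $\psi'(k)\,m^{O(k/\log^{\zeta_0+1}k)}$ for a computable $\psi'$. This contradicts Lemma D.7. ∎

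### C.2 Supporting Lemma

**Lemma C.1.** *From a 2-CSP one can construct, in polynomial time, integer vectors $\varphi_i$ of squared norm $P$ and a rational $v^\star\in[1,P]$ with the following properties. If the instance is satisfiable, some $K$ of the vectors have variance $v^\star$. If it is $\nu$-far, every nonempty family of at most $K$ of them has variance at most $(1-\gamma)v^\star$.*

*Proof.* For each variable, place an expander from Lemma D.6 on the constraints that contain it, and tag its edges with that variable. The union is a multigraph on the $K$ constraints with maximum degree at most $D_0$. Orient its edges arbitrarily.

Create a coordinate $(e,\sigma)$ for each edge $e$ and symbol $\sigma$. For each constraint $t$, also create $b_t=P-\deg(t)$ private coordinates. There is one vector for each constraint $t$ and each pair that satisfies it. This vector equals $1$ on the private coordinates of $t$. For each edge $e$ at $t$, let $\sigma$ be the value that the pair gives to the tag of $e$. The entry at $(e,\sigma)$ is $+1$ if $e$ leaves $t$, and $-1$ if $e$ enters $t$. All other entries are zero.

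Let $S$ have $s\le K$ vectors, of which $n_t$ belong to constraint $t$. Let $Z$ be the squared norm of their sum on the edge coordinates. Then
$$
\operatorname{Var}(S)=P-\sum_tb_t(n_t/s)^2-Z/s^2 .
$$
Put $v^\star=P-\sum_tb_t/K^2\in[P/2,P]$. A satisfying assignment gives a family with all $n_t=1$ and $Z=0$, whose variance is $v^\star$.

For a general $S$, let $k_0$ be the number of constraints with $n_t=0$. By Cauchy–Schwarz, $\sum_t(n_t/s)^2\ge1/(K-k_0)\ge(K+k_0)/K^2$. Write $b_t=(P-D_0)+b_t'$ with $0\le b'_t\le D_0$. Since $n_t/s\ge1/K$ whenever $n_t>0$,
$$
K^2\sum_tb_t(n_t/s)^2\ge(P-D_0)(K+k_0)+\sum_tb_t'-D_0k_0=\sum_tb_t+2k_0 .
$$
Call $t$ *regular* if $n_t=1$. Since $s\le K$, the number $k_1$ of irregular constraints is at most $2k_0$. Let $k_2$ be the number of edges whose endpoints are regular and disagree on the tag. Each such edge contributes $2$ to $Z$. Hence
$$
K^2\big(v^\star-\operatorname{Var}(S)\big)\ge k_1+k_2. \tag{9}
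$$

Give each irregular constraint an arbitrary satisfying pair. Now at most $D_0k_1+k_2$ edges disagree. Assign each variable the value that it receives most often. For any other value, the constraints giving that value form at most half of the variable's expander. So at least as many disagreeing edges leave this class as it has members. Each edge is counted at most twice, so the assignment violates at most $2D_0(k_1+k_2)$ constraints.

If the instance is $\nu$-far, (9) now gives $v^\star-\operatorname{Var}(S)\ge\nu/(2D_0K^2)\ge\gamma v^\star$. ∎

## Appendix D. General Lemmas and Results

**Lemma D.1.** *Let $w$ and $w'$ have the same blanks. Suppose the ratios $w'_i/w_i$ over non-blank $i\in S$ are within a factor $e^\tau$ of each other. Then the corresponding information matrices satisfy $e^{-\tau}H(S)\preceq H'(S)\preceq e^\tau H(S)$.*

*Proof.* Each $z_i(S)$ changes by a factor in $[e^{-\tau},e^\tau]$, and $v^\top H(S)v=\min_{\mu\in\mathbb R}\sum_{i\in S}z_i(S)(v^\top x_i-\mu)^2$. ∎

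**Lemma D.2.** *If $V\succ0$, $X,Y\succeq0$ and $\operatorname{tr}(V^{-1}X)<1$, then*
$$
\det(V-X+Y)\ge\det V\,\big(1-\operatorname{tr}(V^{-1}X)\big)\big(1+\operatorname{tr}(V^{-1}Y)\big).
$$

*Proof.* Apply $\prod(1-a_i)\ge1-\sum a_i$ to the eigenvalues of $V^{-1}X$. Then apply $\prod(1+a_i)\ge1+\sum a_i$ to those of $(V-X)^{-1}Y$, and use $(V-X)^{-1}\succeq V^{-1}$. ∎

**Lemma D.3.** *A maximizer of $\bar g$ over the bases of a matroid can be found with $\mathrm{poly}(N)$ operations and independence tests.*

*Proof.* Let $\lambda^\star$ be the maximum. Any base of maximum total score for the scores $w_i(g_i-\lambda^\star)$ has total score zero, and so is optimal. As $\lambda$ varies, the order of the scores $w_i(g_i-\lambda)$ changes at no more than $N^2$ points. Run the greedy algorithm once for each resulting interval, and keep the best base. ∎

**Lemma D.4 (Brualdi, 1969).** *For bases $S$ and $O$ of a matroid, there is a bijection $j:S\setminus O\to O\setminus S$ such that $S-i+j(i)$ is a base for every $i\in S\setminus O$.*

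**Lemma D.5 (Bernstein's inequality).** *Let $X_t$ be independent and centered, with $|X_t|\le b$ and total variance $v$. Then $\mathbb P\big(\sum_tX_t>\sqrt{2vs}+2bs/3\big)\le e^{-s}$ for all $s>0$.*

**Lemma D.6 (Expanders; used in this way by Papadimitriou and Yannakakis, 1991).** *For every $s\ge1$, one can construct in polynomial time a loopless multigraph on $s$ vertices, with degrees bounded by an absolute constant, such that every vertex set $A$ with $|A|\le s/2$ has at least $|A|$ edges leaving it.*

**Lemma D.7 (Bafna, Karthik C. S. and Minzer, 2025).** *Under ETH, there is a constant $\zeta_0$ with the following property. Consider 2-CSPs with $k$ variables, $O(k)$ constraints and alphabet size $m$. For no computable $\psi$ can an algorithm that runs in time $\psi(k)\,m^{k/\log^{\zeta_0}k}$, for all large $k$, distinguish satisfiable instances from those in which every assignment violates at least half of the constraints.*
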